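\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\USW}{\mathtt{USW}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Fair and Efficient Allocations for Matroid Rank Valuations\\
without Augmenting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benabbou, Chakraborty, Igarashi and Zick proved that agents with matroid rank
valuations admit an allocation, possibly withholding some items, that maximizes
utilitarian welfare and is envy-free up to one item, and that it can be found in
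polynomial time from value oracles. We give a short proof directly from the
definition of submodularity. The algorithm is a single auction-like loop that
moves one item at a time, and the analysis rests on one application of the
pigeonhole principle. No matroid intersection, exchange graph or base exchange
is needed. Together with an elementary lemma on integer vectors, which we also
prove, the argument recovers their characterization of leximin and maximum Nash
welfare allocations for these valuations, and shows that the loop computes such
an allocation. The results are known; the contribution is the proof.
\end{abstract}

\section{Introduction}

Consider a housing authority that has to divide flats among several communities.
Each household approves some of the flats, and a community values a set of flats
by the number of its households that the set can house. One more flat adds either
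$0$ or $1$ to this number, and a flat that is of no use to a community remains so
when the community receives others. Valuations with these two properties are the
\emph{matroid rank valuations}. Can the authority house as many households as
possible and still treat the communities fairly? How much theory does it need in
order to do so?

Benabbou et al.~\cite{BCIZ} answered the first question. For matroid rank
valuations, maximum utilitarian welfare is compatible with \emph{envy-freeness up
to one item} (EF1), and an allocation with both properties can be computed in
polynomial time. This paper concerns the second question. The obstacle is that
improving an allocation may take a long chain of exchanges. The usual proofs
search for such a chain, and must show that it exists when needed and that its
exchanges do not interfere with each other.

We use a means test instead. Every item has a \emph{ceiling}. An agent who holds
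fewer items than that ceiling may take the item, even from another agent, if it
is useful to her. She always takes the useful item of highest ceiling, and the
ceiling of an item drops slightly whenever it is taken. When nobody can move, the
allocation is fair and efficient.

\subsection{Our Contributions}

We prove the following for matroid rank valuations given by value oracles. As
in~\cite{BCIZ}, allocations may withhold items, and an allocation is \emph{clean}
if no agent holds an item that she could discard without loss.
\begin{enumerate}[label=(\alph*)]
\item A utilitarian optimal EF1 allocation exists and can be computed in
polynomial time (Theorem~\ref{thm:main}). This is the main theorem
of~\cite{BCIZ}, their Theorem~3.4.
\item The leximin allocations, the maximum Nash welfare (MNW) allocations, and
the minimizers of any symmetric strictly convex function among utilitarian
optimal allocations are the same (Theorem~\ref{thm:equiv}; their Theorem~3.14).
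\item The clean allocations in this class are EF1, and the algorithm for~(a)
returns one of them (Corollary~\ref{cor:leximin}). This covers their
Corollary~3.16 and Theorem~4.1. The latter concerns matching-based valuations,
and was first obtained for all matroid rank valuations by Babaioff et
al.~\cite{BEF}.
\end{enumerate}
The central step for all three is Lemma~\ref{lem:cert}, whose proof takes three
paragraphs. It shows that the output maximizes welfare when values are capped at
$k$, for every $k$ at once. Table~\ref{tab:compare} lists what this step
replaces. The existence half of~(a) already has a short proof in~\cite{BCIZ}; the
savings are in the polynomial-time claim and in (b) and~(c).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.28\textwidth}p{0.66\textwidth}@{}}
\toprule
Approach & Main ingredients\\
\midrule
Benabbou et al.~\cite{BCIZ} &
For (a), a matroid intersection algorithm followed by a transfer phase. For (b),
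the augmenting path theorem and a further lemma on paths of exchanges. For
computing leximin, a balanced flow algorithm.\\[3pt]
Yankee Swap~\cite{VZ1,VZ2} &
Existence of transfer paths, validity of augmentation along shortest paths, and
an extremal comparison with an optimal allocation.\\[3pt]
Auction of~\cite{HK}, then the transfers of~\cite{BCIZ} &
A minimum-price base invariant proved by base exchange, an optimality bound, and
a separate fairness phase. Gives (a) only.\\[3pt]
This paper &
One loop, a level that is no item's final ceiling, and submodularity. For (b) and
(c), also a lemma on integer vectors.\\
\bottomrule
\end{tabular}
\caption{Routes to fair and efficient allocations for matroid rank valuations.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

\subsubsection{Matroid Rank Valuations}

Independently of~\cite{BCIZ}, Babaioff et al.~\cite{BEF} showed that a Lorenz
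dominating allocation exists and can be selected truthfully in polynomial time,
using matroid optimization as a subroutine. We follow their plan of deriving the
other guarantees from one dominating allocation.

The simplest earlier treatment that we know is the Yankee Swap algorithm of
Viswanathan and Zick~\cite{VZ1,VZ2}. Their agents also take items from each
other, but only along a complete path that has been found in advance. The
analysis in~\cite{VZ2} uses two path lemmas from~\cite{BV,VZ1} (Lemmas~2.2
and~2.3 of the arXiv version), and then compares the run with a suitably chosen
optimum. Our proof needs none of these three steps.

\subsubsection{Auctions and Push-Relabel Algorithms}

A ceiling is a price with its sign reversed, so our algorithm is an ascending
auction in the tradition of Kelso and Crawford~\cite{KC} and
Bertsekas~\cite{Ber}. Auctions for matroid intersection go back
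to~\cite{FZ,SI}. Three ingredients of our argument have close precedents.
\begin{itemize}
\item Huang and Kobayashi~\cite{HK} repeatedly add the cheapest element that
keeps a set independent in one of two matroids, and raise prices in small steps.
This is the closest algorithm to ours. It handles two arbitrary matroids and has
no fairness objective.
\item Cutting at an empty or sparsely occupied level is a standard device for
push-relabel and auction algorithms. For matroids, see Frank and
Mikl\'os~\cite{FMi} and Blikstad and Tu~\cite[Lemma~3.3]{BT}.
\item The set obtained from the cut is the usual dual certificate of the matroid
union theorem~\cite[Corollary~42.1a]{Sch}. We construct it directly and do not
use that theorem.
\end{itemize}
We add two things. Comparing ceilings with bundle sizes lets a single run certify
every cap, so that no fairness phase is needed. Looking only at the last move of
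each item then removes the need to maintain a minimum-price base. We are not
aware of an earlier proof along these lines.

\subsubsection{Majorization}

The auxiliary arguments are not new, and we prove them only to be self-contained.
Lemma~\ref{lem:envy} uses the one-item transfer of~\cite{BCIZ}; its conclusion
appears in~\cite{BEF}. Lemma~\ref{lem:steps} is a form of Muirhead's classical
lemma (see~\cite{MOA}). The convexity argument in Lemma~\ref{lem:improve} is that
of~\cite[Lemma~3.13]{BCIZ}, which follows Frank and Murota~\cite{FMu}.

\section{Model and definitions}

Let $N=[n]=\{1,\dots,n\}$ be the set of agents and $O$ a set of $m\ge1$ items.
Agent $i$ has a valuation $v_i$ on the subsets of $O$, which we access through a
polynomial-time value oracle. An \emph{allocation} $A=(A_1,\dots,A_n)$ consists
of disjoint subsets of $O$, called bundles. Items in no bundle are
\emph{withheld}. The \emph{value vector} of $A$ is $(v_i(A_i))_{i\in N}$. We
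write $X+o$ for $X\cup\{o\}$ and $X-o$ for $X\setminus\{o\}$.

\subsection{Fairness and Efficiency Criteria}

An allocation $A$ is \emph{EF1} if, for all $i,j$ with $A_j\ne\emptyset$, some
$o\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j-o)$. It is \emph{EFX$_0$} if this holds
for every $o\in A_j$. It is \emph{utilitarian optimal} if it maximizes
$\USW(A)=\sum_i v_i(A_i)$, and \emph{Pareto optimal} if no allocation is better
for some agent and worse for none.

The \emph{leximin order} compares two vectors lexicographically after sorting
each in non-decreasing order. The \emph{Nash order} compares first the number of
positive entries and then their product. An allocation is \emph{leximin}, or
\emph{MNW}, if its value vector is greatest in the respective order among all
allocations.

For an integer $k$ and a vector $z\in\Z_{\ge0}^n$, put
\[
W_k(z)=\sum_{i\in N}\min\{z_i,k\}.
\]
We apply functions of vectors to an allocation through its value vector. Call an
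allocation \emph{cap-optimal} if it maximizes $W_k$ over all allocations for
every $k\ge1$.

\subsection{Submodular Valuations}

Let $v(\emptyset)=0$ and $v(X+o)-v(X)\in\{0,1\}$ for all $X$ and $o$. We call $o$
\emph{useful given $X$} if $v(X+o)>v(X)$. The function $v$ is a \emph{matroid
rank valuation} if it is submodular, which here means:
\begin{enumerate}[label=(P\arabic*)]
\item An item that is useful given $X$ is useful given every subset of $X$.
\end{enumerate}
We need three immediate properties of such valuations.
\begin{enumerate}[label=(P\arabic*),start=2]
\item If no item of $S$ is useful given $X$, then $v(X\cup S)=v(X)$.
\item $v(X)\le v(X\cup S)\le v(S)+|X\setminus S|$ for all $X$ and $S$. In
particular, $v(X)\le|X|$.
\item For an integer $k\ge1$, the function $\min\{v,k\}$ is a matroid rank
valuation.
\end{enumerate}
For (P2) and (P3), add the items one at a time. For (P4), an item is useful given
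$X$ under $\min\{v,k\}$ exactly when it is useful under $v$ and $v(X)<k$, and
both conditions pass to subsets of $X$.

A bundle $X$ is \emph{clean} if $v(X)=|X|$. By (P1) and (P3), this is equivalent
to each $o\in X$ being useful given $X-o$. By (P3), subsets of clean bundles are
clean. An allocation is clean if each bundle is clean for its owner.

\section{Matroid rank valuations}

Throughout this section, every $v_i$ is a matroid rank valuation.

\subsection{Computing a Utilitarian Optimal EF1 Allocation}

\begin{theorem}\label{thm:main}
For matroid rank valuations, Algorithm~\ref{alg} runs in polynomial time and
returns a clean, cap-optimal allocation. This allocation is utilitarian optimal
and EFX$_0$, hence EF1.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Falling ceilings}\label{alg}
Set $\eps=1/(m+1)$. Start with empty bundles and with ceiling $c(o)=m$ for every
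item $o$.\;
\While{some agent $i$ has an item $o$ that is useful to her given $A_i$, with
$|A_i|<c(o)$}{
Choose such a pair $(i,o)$ with $c(o)$ largest, breaking ties arbitrarily.\;
Move $o$ to $A_i$, taking it from its holder if it has one.\;
$c(o)\leftarrow c(o)-\eps$.\;
}
\Return{$A$}\;
\end{algorithm}

Bundles stay clean, since they only gain useful items or shrink. Moreover, when
agent $i$ is about to take $o$, \emph{no item of higher ceiling is useful to
her}, because such an item would give an admissible pair with a larger ceiling.

The theorem follows from two lemmas. The first provides a certificate of
optimality for each cap.

\begin{lemma}[Certificate]\label{lem:cert}
Let $A$ be the output of Algorithm~\ref{alg}, let $k\in[m]$, and put
$w_i=\min\{v_i,k\}$. There is a set $S\subseteq O$, containing all withheld
items, such that
\[
w_i(A_i)=w_i(S)+|A_i\setminus S|\qquad\text{for every } i\in N.
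\]
\end{lemma}

\begin{proof}
The interval $[k-1,k)$ contains $m+1$ multiples of $\eps$, so one of them, say
$t$, is not the final ceiling of any item. Let $S$ be the set of items whose
final ceiling exceeds $t$. A withheld item has never moved, so it has ceiling $m$
and lies in $S$. The items of $S$ have ceilings above $t$ throughout the run. All
ceilings are multiples of $\eps$, so any other item ends at or below $t-\eps$,
and hence had ceiling at most $t$ just before its last move.

Fix $i$, and list $A_i\setminus S$ as $o_1,\dots,o_r$ in the order of their last
moves. Let $R$ be the bundle of $i$ just before she takes $o_j$ for the last
time, so that $o_1,\dots,o_{j-1}\in R$. At that moment $|R|<c(o_j)\le t<k$. Every
item of $S$ has a higher ceiling than $o_j$, so none is useful to $i$ given $R$.
By (P2),
\[
w_i(R\cup S)=|R|<w_i(R+o_j)\le w_i\bigl((R\cup S)+o_j\bigr).
\]
Thus, under $w_i$, the item $o_j$ is useful given $R\cup S$. By (P4) and (P1), it
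is also useful given $S\cup\{o_1,\dots,o_{j-1}\}$. Summing over $j$ gives
$w_i(S\cup A_i)=w_i(S)+r$.

It remains to see that $w_i(S\cup A_i)=w_i(A_i)$. If $|A_i|\ge k$, both sides
equal $k$. Otherwise $|A_i|\le k-1\le t$, which is below every ceiling in $S$. As
the loop has stopped, no item of $S$ is useful to $i$ given $A_i$, and (P2)
applies.
\end{proof}

The second lemma turns optimality into fairness.

\begin{lemma}\label{lem:envy}
Every clean, cap-optimal allocation $A$ is EFX$_0$.
\end{lemma}

\begin{proof}
Suppose that $v_i(A_j-o)>v_i(A_i)=|A_i|$ for some $o\in A_j$, and put
$k=|A_i|+1$. Then $|A_j|-1\ge k$. Also $v_i(A_i\cup A_j)>v_i(A_i)$, so by (P2)
some item of $A_j$ is useful to $i$ given $A_i$. Moving it to $i$ raises her
value from $k-1$ to $k$ and leaves $j$ with value at least $k$. This increases
$W_k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
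\emph{Complexity.} An item moves only while its ceiling is positive, hence at
most $m/\eps$ times. There are therefore at most $m^2(m+1)$ iterations, each
using $O(nm)$ value queries and comparisons.

\emph{Correctness.} The output $A$ is clean. Fix $k\in[m]$, and take $w_i$ and
$S$ from Lemma~\ref{lem:cert}. For any allocation $B$,
\begin{align*}
W_k(B)&\le\sum_i\bigl(w_i(S)+|B_i\setminus S|\bigr)
 &&\text{by (P3),}\\
&\le\sum_i\bigl(w_i(S)+|A_i\setminus S|\bigr)
 &&\text{as $A$ allocates every item outside $S$,}\\
&=W_k(A).
\end{align*}
For $k\ge m$, the functions $W_k$ and $\USW$ agree on all allocations. So $A$ is
cap-optimal and utilitarian optimal, and Lemma~\ref{lem:envy} shows that it is
EFX$_0$.
\end{proof}

This proves result~(a). The next example, on an instance from~\cite{BCIZ}, shows
why agents must prefer high ceilings.

\begin{example}
Let $O=\{g,h\}$, $v_1(X)=\min\{|X|,1\}$ and $v_2(X)=|X\cap\{g\}|$. Suppose that
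agent~1 begins by taking $g$. Agent~2 takes it from her. Now $h$ has the higher
ceiling, so agent~1 takes $h$, and the run ends with values $(1,1)$. If any
admissible pair could be chosen, the agents could take $g$ in turn six times,
starting with agent~2. Its ceiling would reach $0$, and the run would end with
values $(1,0)$.
\end{example}

\begin{remark}[Lorenz domination]
The sum of the $j$ smallest entries of $z\in\Z_{\ge0}^n$ is at least
$W_k(z)-(n-j)k$ for every $k\ge0$, with equality when $k$ is the $j$th smallest
entry. A cap-optimal allocation therefore maximizes this sum for every $j$. That
is, it is Lorenz dominating in the sense of~\cite{BEF}.
\end{remark}

\subsection{Leximin and MNW Allocations}

Once a cap-optimal allocation is known to exist, result~(b) is a statement about
integer vectors. As in~\cite{BCIZ}, a function $\Phi:\Z^n\to\R$ is
\emph{symmetric} if permuting the coordinates does not change it. It is
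\emph{strictly convex} if
$\Phi(\lambda x+(1-\lambda)y)<\lambda\Phi(x)+(1-\lambda)\Phi(y)$ whenever
$x\ne y$, $0<\lambda<1$ and all three points are integral. A function is
\emph{strictly concave} if its negative is strictly convex.

We use two kinds of step on $\Z_{\ge0}^n$. A \emph{raise} replaces an entry $a$
by $a+1$. A \emph{transfer} replaces two entries $a$ and $b\ge a+2$ by $a+1$ and
$b-1$. A transfer increases $W_k$ by $1$ for $a<k<b$ and leaves every other $W_k$
unchanged. The same holds for a raise, with $b=\infty$.

\begin{lemma}\label{lem:steps}
Let $x,y\in\Z_{\ge0}^n$ satisfy $W_k(y)\le W_k(x)$ for all $k\ge1$. Then finitely
many steps turn $y$ into a permutation of $x$.
\end{lemma}

\begin{proof}
Put $d(k)=W_k(x)-W_k(y)$. This is non-negative, and zero for $k\le0$. A vector
$z$ has exactly $2W_k(z)-W_{k-1}(z)-W_{k+1}(z)$ entries equal to $k$, so
\begin{equation}\label{eq:count}
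|\{i:y_i=k\}|-|\{i:x_i=k\}|=d(k-1)+d(k+1)-2d(k).
\end{equation}
If $d$ vanishes identically, then $y$ is a permutation of $x$. Otherwise, let
$\{k:a<k<b\}$ be a maximal non-empty interval of integers on which $d$ is
positive, where $a\ge0$ and possibly $b=\infty$. By~\eqref{eq:count}, $y$ has an
entry $a$, and also an entry $b$ if $b$ is finite. The corresponding raise or
transfer lowers $d$ by $1$ on this interval only, so the hypothesis is preserved.

Repeat. No vector recurs, because each step increases some $W_k$ and decreases
none. Only finitely many vectors are possible, because the hypothesis gives
$\sum_i y_i\le\sum_i x_i$. Hence the process ends.
\end{proof}

\begin{lemma}\label{lem:improve}
Every step is a strict improvement in the leximin order and in the Nash order.
Every transfer strictly decreases every symmetric strictly convex function.
\end{lemma}

\begin{proof}
A step reduces the number of entries equal to $a$ and neither creates nor alters
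a smaller entry, so it is a leximin improvement. If $a=0$, it increases the
number of positive entries. If $a>0$, it preserves that number and multiplies
their product by $(a+1)/a$ or by $(a+1)(b-1)/(ab)$, both of which exceed $1$.
Finally, the result of a transfer from $z$ lies strictly inside the segment from
$z$ to the vector with the two entries swapped. A symmetric function takes the
same value at both ends, so strict convexity gives the last claim.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $\Phi,\Psi:\Z^n\to\R$ be symmetric, with $\Phi$ strictly convex and $\Psi$
strictly concave. For matroid rank valuations, the following conditions on an
allocation $A$ are equivalent:
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item $A$ is cap-optimal;
\item $A$ is leximin;
\item $A$ is MNW;
\item $A$ is utilitarian optimal and minimizes $\Phi$ among such allocations;
\item $A$ is utilitarian optimal and maximizes $\Psi$ among such allocations.
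\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be the value vector of the allocation given by Theorem~\ref{thm:main}. We
show that each condition selects exactly the allocations whose value vector is a
permutation of $x$. These allocations tie under all five criteria, so it suffices
to show that all others are worse.

Let $B$ have a value vector $y$ that is not a permutation of $x$. By
Lemma~\ref{lem:steps}, a non-empty sequence of steps leads from $y$ to a
permutation of $x$. Hence $W_k(y)<W_k(x)$ for some $k\ge1$, and by
Lemma~\ref{lem:improve}, $y$ is strictly below $x$ in the leximin and Nash
orders. If $B$ is utilitarian optimal, then $x$ and $y$ have the same sum, so all
the steps are transfers. Applying Lemma~\ref{lem:improve} to $\Phi$ and $-\Psi$
gives $\Phi(y)>\Phi(x)$ and $\Psi(y)<\Psi(x)$.
\end{proof}

\begin{corollary}\label{cor:leximin}
For matroid rank valuations, every clean leximin or MNW allocation is utilitarian
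optimal and EFX$_0$, hence EF1. Algorithm~\ref{alg} computes a clean allocation
that is both leximin and MNW in polynomial time.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:equiv} with Lemma~\ref{lem:envy} and
Theorem~\ref{thm:main}.
\end{proof}

The corollary applies in particular to the matching-based, or $(0,1)$-OXS,
valuations of the housing example. These are rank functions of transversal
matroids~\cite{EF}, and a value query is a maximum bipartite matching
computation.

The proof of~(b) in~\cite{BCIZ} passes through the following fact, their
Theorem~3.11. We did not need it, but it too follows from Theorem~\ref{thm:main}.

\begin{corollary}
For matroid rank valuations, every Pareto optimal allocation $B$ maximizes
$\USW$.
\end{corollary}

\begin{proof}
Create disjoint sets $D_i$ of $m-v_i(B_i)$ new items, and consider the matroid
rank valuations $v_i'(X)=v_i(X\cap O)+|X\cap D_i|$. Let $A$ be cap-optimal in the
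enlarged instance. The allocation $(B_i\cup D_i)_i$ gives everyone value $m$.
Since $A$ maximizes $W_m$, it gives everyone at least $m$, and so
$v_i(A_i\cap O)\ge v_i(B_i)$ for all $i$. Pareto optimality of $B$ forces
equality for all $i$. Since $A$ is utilitarian optimal, every allocation $C$ of
$O$ satisfies
\[
\USW(C)+\sum_i|D_i|=\sum_i v_i'(C_i\cup D_i)\le\sum_i v_i'(A_i)
\le\USW(B)+\sum_i|D_i|.\qedhere
\]
\end{proof}

\section{Discussion}

In this proof, efficiency and fairness come from the same certificate. The cap
$k=m$ gives utilitarian optimality, and the cap $k=|A_i|+1$ limits the envy of
agent $i$. We close with two limitations.

\paragraph{Running time.}
The direct implementation of Algorithm~\ref{alg} uses $O(nm^4)$ value queries.
General Yankee Swap needs only a quadratic number, up to logarithmic
factors~\cite{VZ2}. We gain a shorter proof and claim no gain in speed.

\paragraph{Incentives and entitlements.}
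The mechanisms of~\cite{BEF,VZ1,VZ2} are strategyproof, and~\cite{VZ2} also
treats agents with unequal weights. Neither feature is part of the theorems
of~\cite{BCIZ}, and we prove neither here. It would be interesting to know
whether ceilings that depend on the agent lead to equally short proofs of those
results.

\begin{thebibliography}{99}\small

\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige.
Fair and truthful mechanisms for dichotomous valuations.
\emph{AAAI}, 2021. arXiv:2002.10704.

\bibitem{BV} S.~Barman and P.~Verma.
Existence and computation of maximin fair allocations under matroid-rank
valuations. \emph{AAMAS}, 2021. arXiv:2012.12710.

\bibitem{BCIZ} N.~Benabbou, M.~Chakraborty, A.~Igarashi and Y.~Zick.
Finding fair and efficient allocations for matroid rank valuations.
\emph{ACM Transactions on Economics and Computation} 9(4), 2021.
arXiv:2003.07060.

\bibitem{Ber} D.~P. Bertsekas.
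The auction algorithm: a distributed relaxation method for the assignment
problem. \emph{Annals of Operations Research} 14, 1988.

\bibitem{BT} J.~Blikstad and T.-W. Tu.
Efficient matroid intersection via a batch-update auction algorithm.
\emph{SOSA}, 2025. arXiv:2410.14901.

\bibitem{EF} J.~Edmonds and D.~R. Fulkerson.
Transversals and matroid partition.
\emph{Journal of Research of the National Bureau of Standards} 69B, 1965.

\bibitem{FMi} A.~Frank and Z.~Mikl\'os.
Simple push-relabel algorithms for matroids and submodular flows.
\emph{Japan Journal of Industrial and Applied Mathematics} 29, 2012.

\bibitem{FMu} A.~Frank and K.~Murota.
Discrete decreasing minimization, Part~I: base-polyhedra with applications in
network optimization. arXiv:1808.07600, 2018.

\bibitem{FZ} S.~Fujishige and X.~Zhang.
An efficient cost scaling algorithm for the independent assignment problem.
\emph{Journal of the Operations Research Society of Japan} 38(1), 1995.

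\bibitem{HK} C.-C. Huang and Y.~Kobayashi.
Auction-based algorithms for matroid intersection: near-linear query complexity
and constant-pass semi-streaming. arXiv:2609.38685, 2026.

\bibitem{KC} A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica} 50(6), 1982.

\bibitem{MOA} A.~W. Marshall, I.~Olkin and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Second edition, Springer, 2011.

\bibitem{Sch} A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SI} M.~Shigeno and S.~Iwata.
A dual approximation approach to weighted matroid intersection.
\emph{Operations Research Letters} 18(3), 1995.

\bibitem{VZ1} V.~Viswanathan and Y.~Zick.
Yankee Swap: a fast and simple fair allocation mechanism for matroid rank
valuations. \emph{AAMAS}, 2023. arXiv:2206.08495.

\bibitem{VZ2} V.~Viswanathan and Y.~Zick.
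A general framework for fair allocation under matroid rank valuations.
\emph{ACM Transactions on Economics and Computation} 13(3), 2025.
arXiv:2208.07311.

\end{thebibliography}
\end{document}
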